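# Privacy Limits of Time-varying Transformations in Cloud-based MPC: What Independent Keys Must Reveal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive control (MPC) problem can be disguised by a random change of coordinates before it is sent to Cloud. When the stage cost has no cross term, Cloud is known to recover the system up to a similarity transformation. We determine how much of the remaining uncertainty survives the use of $K$ keys. The keys are independent of one another and of the plant, and their distributions are public but otherwise arbitrary. The plant has $n\ge2$ states and no symmetry other than a sign. We measure privacy by the smallest invariant volume of a set in which Cloud can locate the true state coordinates, normalized to determinant one, with probability $1-\delta$. With one key, this volume can be made arbitrarily large. With two keys, it is bounded in terms of $n$ and $\delta$ alone. As $K\to\infty$, its supremum over all key distributions is asymptotic to
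$$\left(\frac{3(n+2)\,q_\delta}{2n(n+1)\,K}\right)^{d/2},\qquad d=\frac{n(n+1)}2-1,$$
where $q_\delta$ is the $(1-\delta)$-quantile of the chi-square law with $d$ degrees of freedom. Asymptotically, no key distribution outlasts Gaussian keys by more than a factor of four in $K$.

## 1. Introduction

Remote computation lets a plant with modest hardware run a demanding controller such as MPC. In return, the plant owner hands its model and cost function to a service provider that it may not trust.

Protection against such a provider comes in *three* main forms. The *first* perturbs the data, usually within differential privacy [2], and gives up some control performance. The *second* computes on encrypted data [3], at a considerable computational price. The *third* replaces the optimization problem by a randomly transformed equivalent one [4]. It is exact and cheap, but its guarantees are less clear.

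In control systems, the third approach is commonly assessed through the set of plants that could have produced Cloud's observations. Sultangazin and Tabuada [5] use the dimension of this set, and Zhang et al. [6] use the cardinality and diameter of the analogous set of signals. Cryptanalyses of transformed signals and quadratic programs are given in [7] and [8].

The closest work is that of Hosseinalizadeh, Schlüter, Schulze Darup and Monshizadeh [1]. For MPC in separate form, they show that a block diagonal cost lets Cloud compute $\boldsymbol TA\boldsymbol T^{-1}$ and $\boldsymbol T^{-\top}Q\boldsymbol T^{-1}$, where $\boldsymbol T$ is the state key. They observe that this attack still works if the key is renewed at every instance [1, Remark 5], and they list the analysis of time-varying transformations as future work.

That attack leaves the state coordinates hidden, because every similar realization is explained by *some* key. However, keys are drawn from a distribution, and the explanations need not be equally plausible. For particular distributions this effect is familiar. Gaussian keys lead to covariance estimation, and keys with uniform entries lead to the hidden parallelepiped problem of Nguyen and Regev [9]. The question is whether a better distribution avoids it.

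*Contribution.* We answer this question for independent keys with public distributions and plants without symmetries. The distributions may be singular or heavy-tailed, may differ from key to key, and may depend on the number $K$ of keys.

- One key can leave Cloud an arbitrarily large uncertainty volume. Any $K\ge2$ keys leave at most $\kappa_n\delta^{-1}K^{-d/2}$, where $\kappa_n$ depends only on $n$ (Theorem 1).
- Whenever the keys retain a volume of order $K^{-d/2}$, one fixed estimator recovers the coordinates with error of order $K^{-1/2}$, up to a rotation in a basis determined by the key distributions (Theorem 2).
- We find the optimal asymptotic constant and construct keys that approach it (Theorem 3).

To our knowledge, no bound that holds uniformly over the distributions of renewed keys was known. The difficulty is that these distributions form a noncompact family with no regularity. We handle it through a volume bound for the almost periods of an arbitrary density on $SL_n(\mathbb R)$ and an accompanying inverse theorem (Propositions 1 and 2).

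The proofs rest on results of Cowling [10], Jing, Tran and Zhang [11], and Bochi [12]. Several other ideas are classical, and we claim no novelty for them:

- Averaging over triangular matrices is the Hunt–Stein device [13], and the role of flags goes back to Furstenberg [14].
- The estimator is a flag version of Tyler's [15].
- The Hellinger and local normality arguments follow [16].
- Proposition 2 uses the orbit–stabilizer argument for sets [17] and Gleason's escape argument [18].

*Organization:* Section 2 formulates the problem. Section 3 treats a finite number of keys, and Section 4 determines the optimal asymptotic privacy. Sections 5 and 6 contain a case study and conclusions. Proofs are in Appendix A, and the quoted theorems are stated in Appendix B.

*Notation:* Keys are written in bold. Let $\Gamma=SL_n(\mathbb R)$, and let $\mathbb S$ be the space of symmetric traceless $n\times n$ matrices with the Frobenius inner product. We put
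$$d=\dim\mathbb S=\frac{(n-1)(n+2)}2,\qquad \beta=\frac{2n(n+1)}{3(n+2)}.$$
Each $g\in\Gamma$ is uniquely $Ue^X$ with $U\in SO(n)$ and $X\in\mathbb S$. The volume $|\cdot|$ on $\Gamma$ is the Haar measure [19, Ch. I]
$$dg=J(X)\,dU\,dX,\qquad J(X)=\prod_{i<j}\frac{\sinh(x_i-x_j)}{x_i-x_j}\ge1. \tag{1}$$
Here $x_1\ge\dots\ge x_n$ are the eigenvalues of $X$, $dU$ is the uniform probability, and $dX$ is Lebesgue measure scaled to give the unit ball measure one. Volume is invariant under inversion and under translation on either side. The set $\mathcal B_r=\{Ue^X:U\in SO(n),\ \|X\|\le r\}$ has volume $(1+o(1))r^d$ as $r\to0$.

If $W$ has law $\mu$, then $\mu g$ is the law of $Wg$. We write $\operatorname{sr}$ for the spectral radius, $\chi_d^2$ for a chi-square variable with $d$ degrees of freedom, and $q_\delta$ for its $(1-\delta)$-quantile.

## 2. Problem formulation

Consider a controllable system with $n\ge2$ states,
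$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,$$
subject to input and output bounds, and the MPC cost
$$x_N^\top Px_N+\sum_{t=0}^{N-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big),\qquad P,Q\succeq0,\quad R\succ0 .$$
As in [1], [5], the plant owner (Plant) substitutes
$$\tilde x=\boldsymbol Tx,\qquad \tilde u=\boldsymbol Fx+\boldsymbol Gu,\qquad \tilde y=\boldsymbol Sy, \tag{2}$$
with $\boldsymbol T,\boldsymbol G,\boldsymbol S$ invertible. Cloud receives the transformed system $(\tilde A,\tilde B,\tilde C)$, the transformed stage and terminal weights $\tilde M$ and $\tilde P$, and the transformed bounds and signals. Over its lifetime Plant uses $K$ keys $(\boldsymbol T_k,\boldsymbol F_k,\boldsymbol G_k,\boldsymbol S_k)$, each for at least one MPC instance. Arithmetic is exact.

**Definition 1 (Cloud model).** Cloud carries out the protocol correctly. It may apply any measurable, possibly randomized, procedure to what it has received.

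**Standing Assumption 1.** The $K$ keys are independent. Their laws do not depend on the plant and are known to Cloud, as is the absence of a cross term in the cost. The four matrices within one key may be dependent.

By [1, Theorem 1], the similarity class is lost at the first instance. We therefore fix a reference realization $(A_0,B_0,C_0,Q_0,R,P_0)$ known to Cloud, and take the secret to be the matrix $g\in\Gamma$ in
$$A=gA_0g^{-1},\quad B=gB_0,\quad C=C_0g^{-1},\quad Q=g^{-\top}Q_0g^{-1},\quad P=g^{-\top}P_0g^{-1}.$$
The inputs, outputs, bounds and reference states $g^{-1}x_t$ are the same for all $g$ and all keys. The normalization $\det g=1$ removes an overall unit and an orientation.

**Definition 2 (Uncertainty volume).** Let $0<\delta<1$. For given key laws, $V(\delta)$ is the infimum of the numbers $v$ for which Cloud can output a set $\mathcal U\subset\Gamma$ such that $|\mathcal U|\le v$ always, and
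$$\Pr\nolimits_g(g\in\mathcal U)\ge1-\delta\quad\text{for every }g\in\Gamma .$$
The supremum of $V(\delta)$ over all laws of $K$ independent keys is denoted by $V_K^*(\delta)$.

No prior on the plant is involved, and the volume does not depend on the choice of reference. The whole similarity class has infinite volume.

**Problem 1.** Determine for which $K$ the volume $V^*_K(\delta)$ is finite, and find its behavior as $K$ grows.

## 3. Privacy analysis for a finite number of keys

### 3.1 Reduction of Cloud's observations

Put $D=BR^{-1}B^\top$ and $D_0=B_0R^{-1}B_0^\top$.

**Assumption 1 (No symmetry).** The only invertible matrices $W$ with $WA_0=A_0W$, $W^\top Q_0W=Q_0$ and $WD_0W^\top=D_0$ are $\pm I$.

Every controllable single-input plant satisfies this assumption, since $WB_0=\pm B_0$ implies $WA_0^jB_0=\pm A_0^jB_0$ for all $j$.

With several inputs, it holds for almost all $(A_0,B_0)$. Indeed, if $A_0$ has distinct eigenvalues and left eigenvectors $v_i$, then $v_iW=w_iv_i$ for some scalars $w_i$, and
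$$w_iw_j=1\quad\text{whenever}\quad v_iD_0v_j^\top\neq0. \tag{3}$$
For almost all $B_0$, none of the numbers $v_iD_0v_j^\top$ vanishes.

**Lemma 1.** *Let Assumption 1 hold. Cloud can compute*
$$Y_k=W_kg,\qquad k=1,\dots,K, \tag{4}$$
*where the $W_k\in\Gamma$ are independent and have densities determined by the key laws.*

*Proof.* See Appendix A. ∎

### 3.2 Almost periods of a key distribution

Let $\mu$ be a law on $\Gamma$ with density $f^2$, where $f\ge0$. Define
$$\varphi_\mu(a)=\int f(w)f(wa^{-1})\,dw,\qquad \rho_\mu(a)=\sqrt{2-2\varphi_\mu(a)},\qquad \mathcal S_\mu(\epsilon)=\{a:\rho_\mu(a)\le\epsilon\}.$$
The number $\rho_\mu(a)$ is the Hellinger distance between $\mu$ and $\mu a$. Thus $\mathcal S_\mu(\epsilon)$, the set of almost periods, consists of the coordinate changes that one key with law $\mu$ conceals up to $\epsilon$.

**Proposition 1.** *There are constants $c_0,c_1$, depending only on $n$, such that every law $\mu$ with a density satisfies*
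$$\|\varphi_\mu\|_{L^3}\le c_0,\qquad |\mathcal S_\mu(\epsilon)|\le(2\epsilon/\tau)^d\,|\mathcal S_\mu(\tau)|,\qquad |\mathcal S_\mu(\epsilon)|\le c_1\epsilon^d$$
*for all $0<\epsilon\le\tau\le1$.*

*Proof.* See Appendix A. ∎

### 3.3 The effect of a second key

**Theorem 1.** *Let Assumption 1 hold and let $0<\delta<1$.*

*(i) $V_1^*(\delta)=\infty$.*

*(ii) For every $K\ge2$, we have $V_K^*(\delta)\le\kappa_n\,\delta^{-1}K^{-d/2}$, where $\kappa_n$ depends only on $n$.*

*Proof.* See Appendix A. ∎

A single independent renewal therefore places a ceiling on the uncertainty volume, however the keys are distributed.

**Remark 1 (Independence cannot be dropped).** Let $\boldsymbol T_k=\boldsymbol T_k'\boldsymbol T_0$, with a permanent secret $\boldsymbol T_0$ and independent fresh factors $\boldsymbol T_k'$. Take $\boldsymbol F_k=0$, $\boldsymbol G_k=I$ and $\boldsymbol S_k=I$. All observations can then be simulated from $\boldsymbol T_0g$. By the proof of Theorem 1(i), the volume can be made arbitrarily large, uniformly in $K$. A Plant that renews its keys can thus avoid the ceiling by retaining a permanent inner key.

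**Remark 2 (Other forms of (2)).** The upper bounds in Theorems 1 and 3 also cover the affine and high-dimensional transformations of [1]. Offsets do not affect the matrices used in Lemma 1.

For a tall key $\bar{\boldsymbol T}$ with left inverse $\bar{\boldsymbol T}^\ell$, Cloud obtains $\bar{\boldsymbol T}A\bar{\boldsymbol T}^\ell$ and $(\bar{\boldsymbol T}^\ell)^\top Q\bar{\boldsymbol T}^\ell$ from [1, Corollary 2]. It also has $\tilde B\tilde M_{22}^\dagger\tilde B^\top=\bar{\boldsymbol T}D\bar{\boldsymbol T}^\top$, and it finds $\operatorname{im}\bar{\boldsymbol T}$ as the reachable subspace. Choosing an orthonormal basis $O$ as a function of this subspace reduces the problem to the square key $O^\top\bar{\boldsymbol T}$.

**Remark 3 (Volume and distance).** A set of small volume need not have small diameter, so Theorem 1 alone does not provide an accurate estimate of $g$. The next section provides one, up to rotation, for the keys that retain the largest order of volume.

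## 4. Privacy analysis of optimal key distributions

### 4.1 Structure of good keys

For an invertible matrix $W$, the *flag* $[W]$ is the sequence of subspaces spanned by its first $j$ rows, $j=1,\dots,n-1$. Flags form a compact manifold on which $\Gamma$ acts by $[W]g=[Wg]$. Let $\nu_0$ be the unique rotation-invariant law on flags, and let $[\mu]$ be the law of $[W]$ when $W$ has law $\mu$.

The following result is an inverse to Proposition 1.

**Proposition 2.** *Let $\mu_i$ be laws with densities on $\Gamma$, and let $\epsilon_i>0$ tend to zero. Suppose that $|\mathcal S_{\mu_i}(\epsilon_i)|\ge c\,\epsilon_i^d$ for a fixed $c>0$. Then there are $h_i\in\Gamma$ such that $[\mu_i]h_i\to\nu_0$ weakly.*

*Proof.* See Appendix A. ∎

The constant $c$ may be arbitrarily small. Attaining the optimal order already forces the flags to become uniform in some basis.

### 4.2 Recovery of the state coordinates

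Let $\Pi_j(\xi)$ be the orthogonal projector onto the $j$-th subspace of a flag $\xi$, and set
$$s(\xi)=2\sum_{j=1}^{n-1}\Pi_j(\xi)-(n-1)I\ \in\mathbb S .$$
Cloud's estimator $\hat g\in\Gamma$ is a measurably chosen solution of
$$\sum_{k=1}^K s\big([Y_k\hat g^{-1}]\big)=0, \tag{5}$$
with $\hat g=I$ if there is none. It does not use the key laws.

**Theorem 2.** *Let Assumption 1 hold, and fix $0<\delta<1$ and $c>0$. For each $K$, let laws of $K$ keys be given such that $V(\delta)\ge cK^{-d/2}$ for all large $K$. Then there are $h_K\in\Gamma$, depending only on the key laws, such that for every $r>0$,*
$$\liminf_{K\to\infty}\ \inf_{g\in\Gamma}\ \Pr\nolimits_g\Big(g\in h_K\,\mathcal B_{r/\sqrt{\beta K}}\ \hat g\Big)\ \ge\ \Pr(\chi_d^2\le r^2). \tag{6}$$
*If $\boldsymbol T_kU$ has the law of $\boldsymbol T_k$ for all $k$ and all $U\in SO(n)$, then (6) holds with $h_K=I$, without the hypothesis on $V(\delta)$.*

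*Proof.* See Appendix A. ∎

For instance, when $g\in\mathcal B_\epsilon\hat g$, Cloud knows the singular values of $A$ and the eigenvalues of $Q$ within a factor $e^{2\epsilon}$. These quantities are not similarity invariants.

### 4.3 The best achievable privacy

**Theorem 3.** *Let Assumption 1 hold and let $0<\delta<1$. Then*
$$\lim_{K\to\infty}K^{d/2}\,V_K^*(\delta)=(q_\delta/\beta)^{d/2}. \tag{7}$$
*Moreover, if the $\boldsymbol T_k$ have independent standard Gaussian entries and $\boldsymbol F_k=0$, $\boldsymbol G_k=I$, $\boldsymbol S_k=I$, then*
$$\liminf_{K\to\infty}K^{d/2}\,V(\delta)\ge\big(q_\delta/(2n)\big)^{d/2}. \tag{8}$$

*Proof.* See Appendix A. ∎

Consider the number of keys that Plant can use before the volume falls below a small prescribed level. By (7) and (8), optimizing over all key laws improves on Gaussian keys by an asymptotic factor of at most
$$\frac{2n}{\beta}=\frac{3(n+2)}{n+1}\le4 .$$
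The keys that approach (7) are products of a widely spread triangular matrix and a uniform rotation. We do not claim that they are well conditioned.

## 5. Case study

We evaluate the results for the quadruple-tank process in [1, Section 6], where $n=4$ and $R=I_2$. Its state matrix has distinct real eigenvalues. In modal coordinates, the rows of its input matrix have the patterns $(*,*)$, $(*,*)$, $(0,*)$ and $(*,0)$, where $*$ is nonzero. Zero-order hold multiplies each of these rows by a nonzero scalar. Hence (3) applies to the pairs $(i,i)$, $(1,3)$, $(1,4)$ and $(2,3)$, and Assumption 1 holds.

Here $d=9$, $\beta=20/9$ and $q_{0.05}\approx16.92$. At 95% confidence, the best keys asymptotically leave the volume of $\mathcal B_r$ with $r\approx2.76/\sqrt K$. Gaussian keys leave at least that of $\mathcal B_r$ with $r\approx1.45/\sqrt K$. With a new key at every two-second sample, the first radius is about $0.013$ after one day. These are leading-order values, since we have not bounded the rate of convergence in (7).

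## 6. Conclusion

For plants without symmetries and independent keys with public laws, the inference "up to a similarity transformation" in [1] can be strengthened, uniformly over the key laws, as soon as two keys are used. We have found the exact asymptotic extent of this improvement in terms of uncertainty volume. Explicit constants for finite $K$, and the optimal constant under a bound on the condition number of the keys, remain open.

## Appendix A. Proofs

The labels (F1)–(F4) refer to Appendix B.

***Proof of Lemma 1.*** Partition $\tilde M$ according to $(\tilde x,\tilde u)$. Substituting (2) gives
$$\begin{aligned}
\tilde A-\tilde B\tilde M_{22}^{-1}\tilde M_{21}&=\boldsymbol TA\boldsymbol T^{-1},\\
\tilde M_{11}-\tilde M_{21}^\top\tilde M_{22}^{-1}\tilde M_{21}&=\boldsymbol T^{-\top}Q\boldsymbol T^{-1},\\
\tilde B\tilde M_{22}^{-1}\tilde B^\top&=\boldsymbol TD\boldsymbol T^\top .
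\end{aligned}$$
The first two identities are [1, Theorem 1]. By Assumption 1, the coordinate changes taking $(A_0,Q_0,D_0)$ to this triple are exactly $\pm\boldsymbol Tg$.

Cloud picks one of the two uniformly at random. It scales this matrix by a positive number so that the determinant is $\pm1$, and it negates the first row if the determinant is $-1$. These operations commute with right multiplication by $g\in\Gamma$. Finally, Cloud multiplies on the left by an independent random element of $\Gamma$ with a fixed density. The result has the form (4), and $W_k$ has a density because its law is a convolution with one. ∎

***Proof of Proposition 1.*** We drop the index $\mu$. For $\psi\ge0$, (F1) gives
$$\int\varphi\psi=\langle f,f*\psi\rangle\le c_0\|\psi\|_{3/2}.$$
By duality, $\|\varphi\|_3\le c_0$. Since $\varphi\ge1/2$ on $\mathcal S(1)$, we get $|\mathcal S(1)|\le8c_0^3$.

We have $\rho(a)=\|f(\cdot\,a^{-1})-f\|_2$, and right translations are isometries of $L^2$. Hence
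$$\mathcal S(\epsilon)^{-1}=\mathcal S(\epsilon),\qquad \mathcal S(\epsilon)\mathcal S(\epsilon')\subset\mathcal S(\epsilon+\epsilon'). \tag{A.1}$$
As a convolution of two $L^2$ functions, $\varphi$ is continuous and vanishes at infinity. So $\mathcal S(\epsilon)$ is a compact neighborhood of $I$ for $0<\epsilon\le1$.

Let $j=\lfloor\tau/\epsilon\rfloor\ge\tau/(2\epsilon)$. By (A.1) and repeated use of (F2),
$$|\mathcal S(\tau)|\ge|\mathcal S(\epsilon)^j|\ge j^d|\mathcal S(\epsilon)| .$$
This gives the second claim. Taking $\tau=1$ gives the third, with $c_1=2^{d+3}c_0^3$. ∎

Theorem 1 needs three auxiliary lemmas. Let $f_k^2$ be the density of $W_k$ in (4), and let $\bar\mu$ be the average law, with density $f^2=\frac1K\sum_kf_k^2$.

**Lemma 2.** *Let $b>0$, and suppose that a measurable $\omega:\Gamma\to(0,\infty)$ satisfies*
$$\int\varphi_{\bar\mu}(a)^K\omega(ag)\,da\le b\,\omega(g)\quad\text{for all }g .$$
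*Then $V(\delta)\le b/\delta$.*

*Proof.* The observations (4) have density $\ell_g(y)=\prod_kf_k(y_kg^{-1})^2$. The arithmetic–geometric mean and Cauchy–Schwarz inequalities give
$$\int\sqrt{\ell_g\,\ell_{ag}}\;dy=\prod_k\int f_k(w)f_k(wa^{-1})\,dw\le\varphi_{\bar\mu}(a)^K .$$
Define
$$Z(y)=\int\omega(g')\sqrt{\ell_{g'}(y)}\,dg',\qquad \mathcal U(y)=\Big\{g':\ \omega(g')\sqrt{\ell_{g'}(y)}>\delta Z(y)/b\Big\}.$$
By Markov's inequality, $|\mathcal U(y)|\le b/\delta$. This includes the cases $Z(y)=0$ and $Z(y)=\infty$, in which $\mathcal U(y)$ is null. By Tonelli's theorem,
$$\mathbb E_g\frac{Z(Y)}{\omega(g)\sqrt{\ell_g(Y)}}\le\frac1{\omega(g)}\int\omega(ag)\varphi_{\bar\mu}(a)^K\,da\le b .$$
A second use of Markov's inequality gives $\Pr_g(g\notin\mathcal U)\le\delta$. ∎

**Lemma 3.** *Let $U_j$ denote the first $j$ rows of an orthogonal matrix $U$. The density of $\nu_0g$ with respect to $\nu_0$ is*
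$$p_g([U])=\prod_{j=1}^{n-1}\det\big(U_jg^{-1}g^{-\top}U_j^\top\big)^{-1}. \tag{A.2}$$
*The gradient of $X\mapsto\ln p_{e^X}(\xi)$ at $0\in\mathbb S$ is $s(\xi)$. Under $\nu_0$, $s$ has mean zero and covariance $\beta\,\mathrm{Id}_{\mathbb S}$.*

*Proof.* Formula (A.2) is classical, and we recall its derivation. A standard Gaussian matrix has flag law $\nu_0$. After right multiplication by $g$, its density is proportional to $\exp(-\|Wg^{-1}\|^2/2)$.

Write $W=LU$, with $L$ lower triangular with positive diagonal and $U$ orthogonal. Then $dW\propto\prod_jL_{jj}^{n-j}\,dL\,dU$. Likewise write $Ug^{-1}=L'U'$, and let $l_1,\dots,l_n$ be the diagonal of $L'$. The map $L\mapsto LL'$ has Jacobian $\prod_jl_j^{n-j+1}$, so integrating out $L$ gives
$$p_g([U])=\prod_jl_j^{-(2n-2j+1)}.$$
This equals (A.2), because $\prod_jl_j=1$ and $(l_1\cdots l_j)^2=\det(U_jg^{-1}g^{-\top}U_j^\top)$.

Next, $\ln p_{e^X}=2\sum_j\operatorname{tr}(\Pi_jX)+O(\|X\|^2)$, which identifies the gradient. We have $s(\xi U)=U^\top s(\xi)U$, and $SO(n)$ acts irreducibly and nontrivially on $\mathbb S$. So the mean of $s$ is zero and its covariance is scalar. The eigenvalues of $s$ are $n-1,n-3,\dots,1-n$. The scalar is therefore $\|s\|^2/d=n(n^2-1)/(3d)=\beta$. ∎

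**Lemma 4.** *For every compact $\Omega\subset\Gamma$ and $\eta>0$, there is a random $\boldsymbol T\in\Gamma$ with the following property. One randomized map, not depending on $g$, turns a flag with law $\nu_0g$ into a matrix whose law is within $\eta$ of that of $\boldsymbol Tg$ in total variation, for all $g\in\Omega$.*

*Proof.* Let $\mathcal L\subset\Gamma$ be the solvable group of lower triangular matrices with positive diagonal. For $U\in SO(n)$ and $g\in\Omega$, write $Ug=L'U'$ with $L'\in\mathcal L$ and $U'\in SO(n)$. The factors $L'$ range over a compact set. By (F4), there is a random $L\in\mathcal L$ such that the laws of $LL'$ and $L$ are within $\eta$ for all these $L'$.

Put $\boldsymbol T=LU$, with $U$ uniform and independent of $L$. Conditioning on $U$ shows that the law of $\boldsymbol Tg=LL'U'$ is within $\eta$ of the law of $LU'$.

The flag $[U']=[U]g$ has law $\nu_0g$. For a diagonal sign matrix $E\in SO(n)$ we have $EUg=(EL'E)(EU')$, so $EU'$ has the law of $U'$. Given its flag, $U'$ is therefore uniform among the $2^{n-1}$ rotations with that flag. Hence $LU'$ can be generated from the flag alone. ∎

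In all constructions below, we take $\boldsymbol F_k=0$, $\boldsymbol G_k=I$ and $\boldsymbol S_k=I$. Cloud's observations then depend on $g$ and the keys only through the matrices $\boldsymbol T_kg$.

***Proof of Theorem 1.*** (i) Let $g=Ue^X$. By eigenvalue interlacing, the $j$-th determinant in (A.2) is at least $e^{-2(x_1+\dots+x_j)}$. Since $\sum_ix_i=0$, it follows that
$$p_g(\xi)\le\bar p(g):=\prod_{i<j}e^{x_i-x_j}.$$
Under $dX$, the eigenvalues have density proportional to $\prod_{i<j}(x_i-x_j)$. By (1), $\int_\Gamma dg/\bar p(g)$ is thus a positive multiple of
$$\int_{x_1>\dots>x_n,\ \sum_i x_i=0}\ \prod_{i<j}\big(1-e^{-2(x_i-x_j)}\big)\,dx=\infty .$$
Choose a compact $\Omega$ for which $\alpha=\int_\Omega dg/\bar p(g)$ is as large as desired, and draw $g$ from the density $1/(\alpha\bar p)$ on $\Omega$. A rule that sees one flag with law $\nu_0g$ and outputs a set of volume at most $v$ succeeds with probability
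$$\int\!\!\int_{\mathcal U(\xi)\cap\Omega}\frac{p_g(\xi)}{\alpha\,\bar p(g)}\,dg\,d\nu_0(\xi)\le\frac v\alpha .$$
The same bound holds for randomized rules, by averaging. Now use the key from Lemma 4 with $\eta=(1-\delta)/2$. Every rule admitted by Definition 2 must satisfy $1-\delta\le v/\alpha+\eta$. Hence $V(\delta)\ge\alpha(1-\delta)/2$, which proves (i).

(ii) Write $\varphi=\varphi_{\bar\mu}$ and $\rho=\rho_{\bar\mu}$, and first let $K\ge3$. Where $\rho>1$, we have $\varphi^K\le2^{3-K}\varphi^3$. Where $\rho\le1$, we use
$$\varphi^K\le e^{-K\rho^2/2}=\int_{\rho\sqrt K}^\infty te^{-t^2/2}\,dt .$$
Proposition 1 and Tonelli's theorem give, for every $\lambda\ge0$,
$$\int_{\{\rho\ge\lambda/\sqrt K\}}\varphi^K\le2^{3-K}c_0^3+c_1K^{-d/2}\int_\lambda^\infty t^{d+1}e^{-t^2/2}\,dt. \tag{A.3}$$
Taking $\lambda=0$ and applying Lemma 2 with $\omega=1$ proves the claim for $K\ge3$.

For $K=2$ we use a nonconstant weight. Define $\mathcal T\omega(g)=\int\varphi(a)^2\omega(ag)\,da$. Since $\varphi(a)=\varphi(a^{-1})$, this is convolution with $\varphi^2$. By (F1), its norm on $L^2$ is at most $c_0\|\varphi^2\|_{3/2}\le c_0^3$. Fix a positive continuous $\omega_0\in L^2$, put $b=2c_0^3$, and define pointwise
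$$\omega=\sum_{j\ge0}b^{-j}\mathcal T^j\omega_0 .$$
Then $\omega\in L^2$, and $\omega=\omega_0+b^{-1}\mathcal T\omega$ everywhere. Also $\mathcal T\omega(g)\le\|\varphi^2\|_2\|\omega\|_2<\infty$, since $\varphi^4\le\varphi^3$. Thus $\omega$ is finite and positive, and $\mathcal T\omega\le b\omega$. Lemma 2 gives $V(\delta)\le2c_0^3/\delta$. ∎

For Proposition 2, we first show that a large eigenvalue forces product sets to grow.

**Lemma 5.** *For every compact $\mathcal X\subset\Gamma$ and every $a\in\Gamma$,*
$$|\mathcal X\,a\,\mathcal X^{-1}\mathcal X\,a^{-1}|\ge\operatorname{sr}(a)\,|\mathcal X| .$$

*Proof.* Call the product set $\mathcal Y$. It contains $\mathcal X$, so we may assume $\operatorname{sr}(a)>1$. In a suitable real basis, $a=\operatorname{blockdiag}(a_1,a_2)$, where the $j\times j$ block $a_1$ carries exactly the eigenvalues of largest modulus. Since $\det a=1$, we have $0<j<n$.

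In this basis, let $\mathcal N$ be the abelian group of matrices $\left[\begin{smallmatrix}I&Z\\0&I\end{smallmatrix}\right]$, with Lebesgue measure $|\cdot|_{\mathcal N}$. Conjugation by $a$ acts as $Z\mapsto a_1Za_2^{-1}$. It multiplies this measure by
$$|\det a_1|^{n-j}|\det a_2|^{-j}=|\det a_1|^n\ge\operatorname{sr}(a).$$

Both $\Gamma$ and $\mathcal N$ are unimodular. By the quotient integral formula, the volume of a compact set $\mathcal Z\subset\Gamma$ is the integral of $|x^{-1}\mathcal Z\cap\mathcal N|_{\mathcal N}$ over the cosets $x\mathcal N$. Put $\mathcal D=\mathcal X^{-1}\mathcal X\cap\mathcal N$. For $x\in\mathcal X$,
$$x^{-1}\mathcal X\cap\mathcal N\subset\mathcal D,\qquad x^{-1}\mathcal Y\cap\mathcal N\supset a\mathcal Da^{-1}.$$
On every coset meeting $\mathcal X$, the integrand for $\mathcal Y$ is therefore at least $\operatorname{sr}(a)$ times the integrand for $\mathcal X$. ∎

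***Proof of Proposition 2.*** Weak convergence of laws on flags is metrizable, and we must show that the distance from $\nu_0$ to the orbit $\{[\mu_i]h:h\in\Gamma\}$ tends to zero. It suffices to prove this along some subsequence of any given subsequence, so we pass to subsequences freely.

Write $\mathcal S_i=\mathcal S_{\mu_i}$. For fixed $\tau\in(0,1]$ and all large $i$, Proposition 1 gives
$$c\,(\tau/2)^d\le|\mathcal S_i(\tau)|\le c_1 . \tag{A.4}$$

*Step 1: after a change of basis, the almost periods are uniformly bounded.* Let $k_0$ be as in (F3), and put $\tau_0=1/(2k_0+3)$ and $\mathcal X=\mathcal S_i(\tau_0)$. If $a$ is a product of at most $k_0$ elements of $\mathcal X$, then (A.1) gives $\mathcal Xa\mathcal X^{-1}\mathcal Xa^{-1}\subset\mathcal S_i(1)$. Lemma 5 and (A.4) bound $\operatorname{sr}(a)$ independently of $i$. By (F3), the joint spectral radius of $\mathcal X$ is at most some $\sigma$ independent of $i$.

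Every element of $\mathcal X$ has operator norm at most $2\sigma$ for the norm
$$\|x\|_*=\sup_{j\ge0}\ \sup_{a\in\mathcal X^j}\ (2\sigma)^{-j}\|ax\| .$$
By John's theorem, this norm is within a factor $\sqrt n$ of a Euclidean norm. Hence there is $h_i\in\Gamma$ such that all elements of $h_i^{-1}\mathcal Xh_i$ have spectral norm at most $2\sigma\sqrt n$.

A change of variables shows that $\mathcal S_{\mu h}(\tau)=h^{-1}\mathcal S_\mu(\tau)h$. We replace $\mu_i$ by $\mu_ih_i$, which preserves (A.4). All the sets $\mathcal S_i(\tau_0)$ now lie in one compact set.

*Step 2: a limit group.* By a diagonal argument, we may assume that $[\mu_i]\to\nu$ weakly, and that $\mathcal S_i(\tau)$ converges in the Hausdorff metric to a compact set $\bar{\mathcal S}(\tau)$ for every rational $\tau\in(0,\tau_0]$. From now on, $\tau$ denotes such a rational number.

The limit sets are nested, contain $I$, and satisfy (A.1) whenever the parameters stay at most $\tau_0$. Every neighborhood of $\bar{\mathcal S}(\tau)$ eventually contains $\mathcal S_i(\tau)$, so
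$$|\bar{\mathcal S}(\tau)|\ge c\,(\tau/2)^d. \tag{A.5}$$
By (A.1), $\mathcal H=\bigcap_\tau\bar{\mathcal S}(\tau)$ is a compact subgroup of $\Gamma$.

*Step 3: $\mathcal H$ is conjugate to $SO(n)$.* Let $\mathfrak m$ be a linear complement of the Lie algebra of $\mathcal H$ in that of $\Gamma$. For small $r_0>0$, the map $(Z,a)\mapsto e^Za$ is a diffeomorphism from $\{Z\in\mathfrak m:\|Z\|<3r_0\}\times\mathcal H$ onto a neighborhood of $\mathcal H$.

The compact shell $\{e^Z:Z\in\mathfrak m,\ r_0\le\|Z\|\le2r_0\}$ misses $\mathcal H$, so it misses some $\bar{\mathcal S}(\tau_1)$. For small $\tau$, compactness also shows that every element of $\bar{\mathcal S}(\tau)$ has the form $e^Za$ with $\|Z\|<r_0$ and $a\in\mathcal H$. For such an element, $e^Z\in\bar{\mathcal S}(2\tau)$.

If $Z\ne0$, take $j=\lceil r_0/\|Z\|\rceil$. Then $e^{jZ}$ lies in the shell, and (A.1) forces $2j\tau>\tau_1$. Therefore
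$$\|Z\|\le2r_0/j\le4r_0\tau/\tau_1 .$$
It follows that $|\bar{\mathcal S}(\tau)|=O(\tau^{\dim\mathfrak m})$. Comparison with (A.5) gives $\dim\mathfrak m\le d$, that is, $\dim\mathcal H\ge n(n-1)/2$.

A compact subgroup preserves an inner product, so $h^{-1}\mathcal Hh\subset SO(n)$ for some $h\in\Gamma$. The group $SO(n)$ is connected and has dimension $n(n-1)/2$. Hence equality holds.

*Step 4: the limit law is uniform.* Fix $a\in\mathcal H$ and $\tau$, and choose $a_i\in\mathcal S_i(\tau)$ with $a_i\to a$. By Cauchy–Schwarz, the densities of $\mu_ia_i$ and $\mu_i$ are within $2\tau$ in $L^1$. Passing to the limit gives
$$\Big|\int\psi\,d(\nu a)-\int\psi\,d\nu\Big|\le2\tau\max|\psi|$$
for every continuous function $\psi$ on flags. Since $\tau$ is arbitrarily small, $\nu a=\nu$. Thus $\nu h$ is rotation invariant, and $[\mu_i]h\to\nu h=\nu_0$. ∎

For a law $\nu$ on flags and $X\in\mathbb S$, put $m_\nu(X)=\int s(\xi e^X)\,d\nu(\xi)$.

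**Lemma 6.** *For each $0<\beta'<\beta$, there is a weak neighborhood $\mathcal O$ of $\nu_0$ with the following property. For $\nu\in\mathcal O$, the map $m_\nu$ has a zero, and all its zeros satisfy $\beta'\|X\|\le\|m_\nu(0)\|$.*

*Proof.* For a unit vector $E\in\mathbb S$, let $\psi(t)=\langle m_\nu(tE),E\rangle$. Along the path $\xi e^{tE}$, each projector obeys $\dot\Pi=E\Pi+\Pi E-2\Pi E\Pi$. Thus
$$\operatorname{tr}(\dot\Pi E)=2\|(I-\Pi)E\Pi\|^2\ge0 .$$
So $\psi$ is nondecreasing, and $\psi'(t)$ is jointly continuous in $(\nu,t,E)$.

For $\nu=\nu_0$ we have $m_{\nu_0}(X)=\int s\,p_{e^X}\,d\nu_0$. Lemma 3 then gives $m_{\nu_0}(0)=0$ and $\psi'(0)=\beta$. By compactness of the unit sphere, there are $t_0>0$ and $\mathcal O$ such that, for $\nu\in\mathcal O$ and all $E$, we have $\psi'\ge\beta'$ on $[0,t_0]$ and $\|m_\nu(0)\|<\beta't_0$. Consequently,
$$\psi(t)\ge\beta'\min(t,t_0)-\|m_\nu(0)\|\qquad(t\ge0).$$
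This gives the bound on the zeros. It also shows that $m_\nu$ points outward on the sphere of radius $t_0$, so a zero exists by Brouwer's theorem. ∎

***Proof of Theorem 2.*** Let $\bar\mu_K$ be the average law of $W_1,\dots,W_K$. For large $K$, Lemma 2 with $\omega=1$ and the hypothesis imply
$$\int\varphi_{\bar\mu_K}^K\ge\delta cK^{-d/2}.$$
By (A.3), there is a fixed $\lambda>0$ such that the region $\rho_{\bar\mu_K}\ge\lambda/\sqrt K$ contributes at most half of this lower bound for large $K$. Since $\varphi_{\bar\mu_K}\le1$, we obtain
$$|\mathcal S_{\bar\mu_K}(\lambda/\sqrt K)|\ge\tfrac12\delta cK^{-d/2}.$$
Proposition 2 now provides $h_K$ with $\nu_K:=[\bar\mu_K]h_K\to\nu_0$.

By Lemma 6, $m_{\nu_K}$ has a zero $X_K$ for large $K$, and $X_K\to0$. Replacing $h_K$ by $h_Ke^{X_K}$, we arrange that
$$\nu_K\to\nu_0,\qquad m_{\nu_K}(0)=0. \tag{A.6}$$
For rotation-invariant keys, every $[W_k]$ has law $\nu_0$, so (A.6) holds with $h_K=I$. The rest of the proof uses only (A.6).

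The flags $\xi_k=[W_kh_K]$ are independent and have average law $\nu_K$. By Chebyshev's inequality, their empirical law $\hat\nu$ tends weakly to $\nu_0$ in probability. The vector
$$\sqrt K\,m_{\hat\nu}(0)=K^{-1/2}\sum_ks(\xi_k)$$
has mean zero, and the terms $s(\xi_k)$ are independent and uniformly bounded. Its covariance is at most $\int s\otimes s\,d\nu_K$, which tends to $\beta\,\mathrm{Id}$. By the Lindeberg central limit theorem, every subsequential limit is a centered Gaussian with covariance at most $\beta\,\mathrm{Id}$. Hence the event
$$\mathcal E_K=\Big\{\hat\nu\in\mathcal O,\ \ \|m_{\hat\nu}(0)\|\le\beta'r/\sqrt{\beta K}\Big\}$$
satisfies $\liminf_K\Pr(\mathcal E_K)\ge\Pr\big(\chi_d^2\le(\beta'r/\beta)^2\big)$. This event does not involve $g$.

Write $h_K^{-1}g\hat g^{-1}=e^XU$ in polar form. Then $[Y_k\hat g^{-1}]=\xi_ke^XU$, so (5) is equivalent to $m_{\hat\nu}(X)=0$. On $\mathcal E_K$, Lemma 6 shows that (5) has a solution and that every solution has $\|X\|\le r/\sqrt{\beta K}$. This means that $g\in h_K\mathcal B_{r/\sqrt{\beta K}}\,\hat g$. Letting $\beta'\to\beta$ proves (6). ∎

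***Proof of Theorem 3.*** *Lower bound in (7).* Fix $r>0$ with $r^2<q_\delta$, and fix a large $\lambda$. Draw
$$g=Ue^{z/\sqrt{\beta K}},$$
with $U$ uniform on $SO(n)$ and $z$ independent and uniform on $\{z\in\mathbb S:\|z\|\le\lambda\}$.

Suppose first that Cloud sees only $K$ independent flags $\xi_k$ with law $\nu_0g$. This law does not depend on $U$. Let $\Lambda_K(z)$ be the likelihood ratio of the flags with respect to $z=0$. The function $\ln p_{e^X}(\xi)$ is smooth in $(X,\xi)$. Differentiating $\int p_{e^X}\,d\nu_0=1$ twice shows that its Hessian at $X=0$ has mean $-\beta\,\mathrm{Id}$. Under $z=0$, Taylor's theorem and the law of large numbers therefore give
$$\ln\Lambda_K(z)=\langle Z_K,z\rangle-\tfrac12\|z\|^2+o_{\Pr}(1), \tag{A.7}$$
uniformly on $\|z\|\le\lambda$. Here $Z_K=(\beta K)^{-1/2}\sum_ks(\xi_k)$ converges in law to a standard Gaussian. Moreover, $\int p_{e^X}^2\,d\nu_0=1+O(\|X\|^2)$, so
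$$\sup_{\|z\|\le\lambda}\mathbb E_0\Lambda_K(z)^2=O(1). \tag{A.8}$$

Consider a set $\mathcal U$ of volume at most $(r^2/(\beta K))^{d/2}$. Let $\theta(z)\in[0,1]$ be the fraction of rotations $U$ with $Ue^{z/\sqrt{\beta K}}\in\mathcal U$. Since $J\ge1$ in (1), we have $\int\theta\,dz\le r^d$. Any rule that outputs such sets thus succeeds with probability at most $\lambda^{-d}\,\mathbb E_0\Psi(\Lambda_K)$, where
$$\Psi(\Lambda)=\sup\Big\{\int_{\|z\|\le\lambda}\theta\Lambda\,dz:\ 0\le\theta\le1,\ \int\theta\,dz\le r^d\Big\}.$$

The functional $\Psi$ is continuous for the uniform norm, and (A.8) makes $\Psi(\Lambda_K)$ uniformly integrable. Let $\gamma$ be the standard Gaussian density with respect to our normalized Lebesgue measure. By (A.7),
$$\mathbb E_0\Psi(\Lambda_K)\to\int_{\mathbb S}\ \sup_\theta\int_{\|z\|\le\lambda}\theta(z)\,\gamma(\zeta-z)\,dz\ d\zeta .$$
The supremum is at most $\Pr(\chi_d^2\le r^2)$, because the ball of radius $r$ around $\zeta$ has the largest Gaussian mass for its volume. We use this bound when $\|\zeta\|\le\lambda+\sqrt\lambda$, and we use $\theta\le1$ otherwise. The limiting success probability is then at most
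$$(1+\lambda^{-1/2})^d\,\Pr(\chi_d^2\le r^2)+\Pr(\chi_d^2>\lambda).$$
For large $\lambda$, this is strictly less than $1-\delta$.

Now let Plant draw independent keys from Lemma 4, with $\Omega=\mathcal B_{\lambda/\sqrt{\beta K}}$ and $\eta=K^{-2}$. Cloud's observations can be simulated from the flags with total variation error at most $1/K$. For large $K$, no rule of volume at most $(r^2/(\beta K))^{d/2}$ can therefore succeed with probability $1-\delta$ for every $g$. Letting $r^2\uparrow q_\delta$ proves the lower bound.

*Proof of (8).* For Gaussian keys and $g=Ue^X$, one observation $Y=\boldsymbol Tg$ has log-likelihood ratio
$$-\tfrac12\operatorname{tr}\big((e^{-2X}-I)Y^\top Y\big).$$
Under $X=0$, its linear term $\operatorname{tr}(XY^\top Y)$ has mean zero and variance $2n\|X\|^2$, and its quadratic term has mean $-n\|X\|^2$. For small traceless $X$, the likelihood ratio has second moment $\det(2e^{-2X}-I)^{-n/2}=1+O(\|X\|^2)$. Hence (A.7) and (A.8) hold with $2n$ in place of $\beta$ and the traceless part of $Y^\top Y$ in place of $s$. The preceding argument gives (8), with no simulation step needed.

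*Upper bound in (7).* By Theorem 1, $V_K^*(\delta)$ is finite for $K\ge2$. Choose key laws with $V(\delta)\ge(1-1/K)V_K^*(\delta)$. By the lower bound, they satisfy the hypothesis of Theorem 2.

Fix $r^2>q_\delta$. For large $K$, the set $h_K\mathcal B_{r/\sqrt{\beta K}}\,\hat g$ contains $g$ with probability at least $1-\delta$, for every $g$. Cloud can form this set because it knows the key laws. Its volume is $(1+o(1))(r^2/(\beta K))^{d/2}$. Letting $r^2\downarrow q_\delta$ completes the proof. ∎

## Appendix B. Results used from the literature

**(F1) Kunze–Stein inequality [10].** On a connected semisimple Lie group with finite center, convolution is bounded from $L^p\times L^2$ to $L^2$ for $1\le p<2$. For $\Gamma$ and $p=3/2$, there is thus $c_0=c_0(n)$ with $\|\psi*f\|_2\le c_0\|\psi\|_{3/2}\|f\|_2$. By inversion, the same bound holds for $f*\psi$.

**(F2) Nonabelian Brunn–Minkowski inequality [11, Theorem 1.1].** Compact sets $\mathcal X,\mathcal Y\subset\Gamma$ of positive volume satisfy
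$$|\mathcal X\mathcal Y|^{1/d}\ge|\mathcal X|^{1/d}+|\mathcal Y|^{1/d}.$$
The cited theorem takes this form because $\Gamma$ is unimodular and semisimple with finite center, and $d=\dim\Gamma-\dim SO(n)$.

**(F3) Bochi's inequality [12, Theorem B].** There are $k_0\in\mathbb N$ and $c_2>0$, depending only on $n$, such that every bounded set $\mathcal X$ of $n\times n$ matrices satisfies
$$\lim_{j\to\infty}\ \sup_{a\in\mathcal X^j}\|a\|^{1/j}\le c_2\max_{1\le j\le k_0}\ \sup_{a\in\mathcal X^j}\operatorname{sr}(a)^{1/j}.$$
The left side is the joint spectral radius of $\mathcal X$.

**(F4) Reiter's condition [13].** Let $\mathcal L$ be a solvable locally compact group, let $\Omega'\subset\mathcal L$ be compact, and let $\eta>0$. There is a random $L\in\mathcal L$ such that the laws of $LL'$ and $L$ are within $\eta$ in total variation for every $L'\in\Omega'$.
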